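\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}
\begin{frontmatter}
\title{A sharp speed limit for large quantum systems with a fixed number of bounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the size of the minimum time function of a control system on $SU(N)$ as $N\to\infty$. The number $m\ge2$ of Hamiltonians, a bound on their norms and a compact set of control values are held fixed. For every such system we show that most gates need time at least $N^2\exp(-(1+o(1))\sqrt{2\ln m\,\ln N})$. We then show that every gate can be produced exactly in a time of the same form, provided that the control values span $\mathbb R^m$ and the Hamiltonians satisfy a spectral gap condition and an independence condition. No Hamiltonian is ever reversed, so a drift with one bounded control is included. The two conditions hold with high probability for Gaussian random Hamiltonians. They also hold for an explicit nearest neighbour chain of $n$ spins, whose worst case gate time is $4^n\,2^{-(1+o(1))\sqrt{2n}}$.
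\end{abstract}
\end{frontmatter}

\section{Introduction}

The time needed to produce a unitary gate is a basic quantity both in NMR \cite{KBG} and in the geometric approach to quantum circuits \cite{NDGD}. Sridharan and James \cite{SJ} characterize the minimum time function of a spin system as the viscosity solution of a Hamilton-Jacobi-Bellman equation on $SU(2^n)$, and approximate it on triangulations. They observe that controllability makes this function bounded, and that grid methods become intractable as the dimension $4^n-1$ grows. This leaves the question of how large the function is for a large system.

Estimating the time in which all gates of an $N$-level system can be reached is recorded as an open problem in \cite{BBK}. Estimates are available for an unbounded control \cite{AC} and for systems with $N$ control fields \cite{LABR}. Random systems whose drift has a growing spectrum are studied in \cite{CM}. For a few bounded controls, counting parameters suggests the order $N^2$, and Lloyd and Montangero \cite{LMo} derive a lower bound of this kind for controls of limited bandwidth. Lloyd and Maity \cite{LMa} argue, from conjectures tested in low dimensions, that a random pair of reversible Hamiltonians achieves the order $N^2$, which they describe as the best possible. For the related diameter problem in Nielsen's geometry, where the number of controls grows with the system, see \cite{Brown,Fang,LZ}.

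In this article we fix the number $m\ge2$ of Hamiltonians (counting the drift, if any), a bound on their norms and a compact control set. We show that the correct scale is
\begin{equation}\label{eq:law}
N^2\exp\Bigl(-(1+o(1))\sqrt{2\ln m\,\ln N}\Bigr).
\end{equation}
For every system, most gates need at least this long, even to be approximated (Theorem~\ref{thm:lower}). If the control set spans $\mathbb R^m$, and the Hamiltonians have a spectral gap and satisfy no approximate polynomial relation of low degree, then every gate is reached exactly in such a time (Theorem~\ref{thm:main}). These conditions hold with high probability for Gaussian random Hamiltonians, and they hold for an explicit spin chain (Theorems~\ref{thm:gue} and~\ref{thm:chain}). Thus, to the accuracy of \eqref{eq:law}, a random system is as fast as any system can be, and a drift costs nothing. Such a system beats the order $N^2$ by more than any power of $\ln N$.

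The lower bound is a counting argument in the spirit of \cite{PQSV}. The upper bound exploits the fact that a small rotation along a long Lie bracket takes little time, which is used for Hamiltonian simulation in \cite{CBC}. The usual way to obtain such rotations is by group commutators, which require reversing the Hamiltonians. Our main construction (Lemma~\ref{lem:brackets}) steers all brackets of a given degree at once by forward motions only. Both bounds use random sampling of the terms of a sum, an idea due to Maurey \cite{Pisier} and applied to quantum evolutions by Campbell \cite{Campbell}.

Section~\ref{sec:problem} sets out the problem and the assumptions. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:brackets} contains the construction of brackets, which is used in Section~\ref{sec:upper} to obtain the matching upper bound. The two examples are treated in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} closes with comments and open questions.

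\section{Problem Description}\label{sec:problem}

\subsection{System Description}

Fix $m\ge2$, a compact set $\V\subset\mathbb R^m$ and $a\ge1$. For each $N$ in an unbounded set of integers, let $X_1,\dots,X_m\in\su(N)$ satisfy $\|X_k\|_\op\le a$. We consider
\begin{equation}\label{eq:system}
\frac{dU}{dt}=\Bigl(\sum_{k=1}^m v_k(t)X_k\Bigr)U,\qquad U(0)=I,
\end{equation}
with piecewise continuous controls $v(t)\in\V$. The choice $\V=[-1,1]^m$ gives the driftless systems of \cite{SJ}. The choice $\V=\{1\}\times[-1,1]$ gives a drift and one bounded control. Finite sets $\V$ are also allowed.

Throughout, $N$ is large and $C,c$ denote positive constants independent of $N$. We write
\[
D=N^2-1,\qquad \sigma_N=\sqrt{2\ln m\,\ln N}.
\]
For matrices we use the inner product $\langle A,B\rangle=N^{-1}\operatorname{Re}\tr(A^*B)$ and its norm $|A|$. Thus $|A|\le\|A\|_\op\le\sqrt N|A|$. Haar measures have total mass one.

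\subsection{Problem Formulation}

Let $\cR(\tau)$ be the set of gates reached by \eqref{eq:system} in time at most $\tau$, and put
\[
T(U)=\inf\{\tau:U\in\cR(\tau)\},\qquad T_{\max}=\sup_{U\in SU(N)}T(U).
\]
By right invariance, $T(U^{-1})$ is the minimum time from $U$ to the identity.

Let $\rho(U)=U^{\otimes4}\otimes\overline U^{\otimes4}$, which is the fourth tensor power of the action of $U$ on matrices by conjugation. Let $d\rho$ be its differential, so that $\|d\rho(X)\|\le8\|X\|_\op$. Let $\mathcal H_0$ be the orthogonal complement of the vectors fixed by all $\rho(U)$. Define
\[
\gamma=\min_{\xi\in\mathcal H_0,\ \|\xi\|=1}\ \sum_{k=1}^m\|d\rho(X_k)\xi\|^2,
\qquad q=\lceil4\sqrt{\ln N}\,\rceil .
\]
The lower bound needs no further assumption. The upper bound uses the following three.
\begin{itemize}
\item[(A1)] $\V$ spans $\mathbb R^m$.
\item[(A2)] $\gamma\ge\exp(-o(\sqrt{\ln N}))$.
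\item[(A3)] $|p(X_1,\dots,X_m)|\ge N^{-o(1)}\|p\|_1$, uniformly over real polynomials $p$ of degree at most $q$ in $m$ noncommuting variables. Here $\|p\|_1$ is the sum of the absolute values of the coefficients.
\end{itemize}

\subsection{Series in Noncommuting Variables}

For a series $f=\sum_w f_ww$ over the monomials $w$ in $x_1,\dots,x_m$, put
\[
\|f\|_R=\sum_w|f_w|R^{\deg w},\qquad R=1,2.
\]
Both norms are submultiplicative, and $\|f(Y_1,\dots,Y_m)\|_\op\le\|f\|_1$ whenever all $\|Y_k\|_\op\le1$. The \emph{order} of $f$ is the lowest degree that occurs in it. The dilation $\delta_u$ replaces each $x_k$ by $ux_k$. If $f$ has order at least $j$ and $0<u\le1$, then $\|\delta_uf\|_R\le u^j\|f\|_R$.

Let $\cA_j$ be the space of homogeneous polynomials of degree $j$, and $\fL_j\subset\cA_j$ the space of Lie polynomials. On series without constant term, define the linear map
\[
\br(x_{k_1}\cdots x_{k_j})=[x_{k_1},[x_{k_2},\dots,x_{k_j}]\dots].
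\]
For any product $g$ of exponentials $e^{tx_k}$, the definition gives
\begin{equation}\label{eq:br}
\|\br f\|_1\le\|f\|_2,\qquad \br(gf)=g\,(\br f)\,g^{-1}.
\end{equation}
We use four classical facts \cite{Reut}.
\begin{itemize}
\item The exponentials of Lie series form a group.
\item $\br Z=jZ$ for $Z\in\fL_j$ (Dynkin, Specht, Wever).
\item $\dim\fL_j=(1+o(1))m^j/j$ as $j\to\infty$ (Witt).
\item The final value $S$ of the solution of $\dot S=(\sum_kv_kx_k)S$, $S(0)=1$, is the exponential of a Lie series (Chen).
\end{itemize}
We call $S$ the series of the control $v$, and $\ell=\int\sum_k|v_k|\,dt$ its length. One has $\|S^{\pm1}-1\|_1\le e^\ell-1$.

\section{A Lower Bound on the Value Function}\label{sec:lower}

We first describe a short control by few parameters. Brackets of low degree are recorded on fine time scales, and brackets of high degree only on coarse ones. Put $\beta=\log_2m\ge1$.

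\begin{lemma}\label{lem:compress}
For each integer $s\ge0$ there is a list of degrees $j_1,\dots,j_p$ with $\sum_im^{j_i}\le(s+3)m^32^s$ and the following property. The series of any control of length at most $1/200$ can be written as
\[
S=e^{Z_1}\cdots e^{Z_p}E,\qquad Z_i\in\fL_{j_i},\quad\|Z_i\|_1\le1,
\]
where $E-1$ has order greater than $k_s=3+\lfloor s/\beta\rfloor$ and
\[
\|E-1\|_1\le\eta_s:=\tfrac14\,2^{-\sum_{i=0}^{s-1}\lfloor i/\beta\rfloor}.
\]
\end{lemma}

\begin{proof}
Suppose that $E$ is the exponential of a Lie series, that $E-1$ has order at least $j$, and that $\|E-1\|_1\le\eta\le1/4$. The degree $j$ part $Z$ of $E$ lies in $\fL_j$ and has norm at most $\eta$. Write $E=e^ZE'$. Then $E'-1$ has order greater than $j$ and norm at most $e^\eta(1+\eta)-1\le3\eta$. We call this operation a correction. Three corrections of $S$ prove the case $s=0$, since $27(e^{1/200}-1)<1/4$.

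Assume the statement for $s$, and split the control into halves of equal length, so that $S=S_2S_1$. Apply the hypothesis to $\delta_2S_1$ and $\delta_2S_2$, and undo the dilation. This gives $S_i=A_iE_i$, where $A_i$ is a product of the required form and $\|E_i-1\|_1\le\eta':=2^{-k_s-1}\eta_s$. Hence
\[
S=A_2A_1E,\qquad E=E_1S_1^{-1}E_2S_1 .
\]
Here $E-1$ has order greater than $k_s$, and $\|E-1\|_1\le(1+\eta')(1+e^{1/200}\eta')-1\le3\eta'$. If $k_{s+1}=k_s+1$ we make one correction. The final error is at most $9\eta'\le\eta_{s+1}$. The sum $\sum_im^{j_i}$ is doubled and then increased by at most $m^{k_{s+1}}\le m^32^{s+1}$, as required. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
There is $c=c(m,\V,a)>0$ such that the following holds for large $N$ and every system \eqref{eq:system}. If
\[
\tau\le c\,N^2(\ln N)^{-3/2}e^{-\sigma_N},
\]
then the gates within $|\cdot|$-distance $1/2$ of $\cR(\tau)$ have Haar measure at most $e^{-cN^2}$.
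\end{theorem}

\begin{proof}
After rescaling we may assume that $\|X_k\|_\op\le1$, $\V\subset[-1,1]^m$ and $1\le\tau\le N^2$. Put
\[
M=\lceil400m\tau\rceil,\qquad\epsilon=\frac1{200mN},\qquad s=\Bigl\lceil3\beta+\sqrt{2\beta\log_2(1/\epsilon)}\,\Bigr\rceil .
\]
Since $\sum_{i<s}\lfloor i/\beta\rfloor\ge(s-3\beta)^2/(2\beta)$, we have $\eta_s\le\epsilon/4$. Also $Q:=(s+3)m^32^s\le C\sqrt{\ln N}\,e^{\sigma_N}$.

Let $U\in\cR(\tau)$, and cut its control into $M$ pieces of length at most $1/400$. Apply Lemma~\ref{lem:compress} to each piece dilated by $2$, and undo the dilation. We obtain
\[
U=\prod_{b=1}^MA_b(X)\,e^{Y_b(X)},
\]
where each $A_b$ is a product as in the lemma and $Y_b=\sum_wy_{b,w}w$ is a Lie series with $\|Y_b\|_2\le\epsilon$.

We replace the remainders by random samples. Let $K_w$ be the skew-Hermitian part of $w(X)$, so that $Y_b(X)=\sum_wy_{b,w}K_w$. Put $J=\lceil\log_2(1/\epsilon)\rceil$. Independently for each $b$, let $\Xi_b$ equal $\epsilon\operatorname{sgn}(y_{b,w})K_w$ with probability $|y_{b,w}|/\epsilon$ for each $w$ of degree at most $J$, and zero otherwise. The omitted terms have total norm at most $2^{-J}\epsilon\le\epsilon^2$, so
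\[
\|\E e^{\Xi_b}-e^{Y_b(X)}\|_\op\le2\epsilon^2.
\]
By independence, the unitary $W=\prod_bA_b(X)e^{\Xi_b}$ satisfies $\|\E W-U\|_\op\le2M\epsilon^2$. Therefore
\[
\E|W-U|^2=2-2\langle U,\E W\rangle\le4M\epsilon^2\le1/16,
\]
and some outcome has $|W-U|\le1/4$.

Next replace each exponent $Z_i$ in each $A_b$ by a point of a fixed $(4MQ)^{-1}$-net of the unit ball of $\fL_{j_i}$. This moves $W$ by at most $1/4$. The number of possible results is at most
\[
(12MQ)^{MQ}(4m^J+1)^M\le\exp\bigl(C\tau(\ln N)^{3/2}e^{\sigma_N}\bigr).
\]
The balls of radius $1$ about these unitaries cover the set in the statement.

The inequality $|U-W|\le1$ means $\langle W,U\rangle\ge1/2$. As a function of $U\in SU(N)$, this inner product has mean zero and is $N^{-1/2}$-Lipschitz for the unnormalized Hilbert-Schmidt norm. A $\Lambda$-Lipschitz function on $SU(N)$ exceeds its mean by $t$ with probability at most $2\exp(-cNt^2/\Lambda^2)$ \cite[Sec.~4.4]{AGZ}. So each ball has measure at most $e^{-c'N^2}$ for an absolute $c'>0$, and a union bound completes the proof. \qed
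\end{proof}

\section{Generating Lie Brackets without Time Reversal}\label{sec:brackets}

A \emph{pulse sequence} is a finite product $\prod_ie^{t_ix_{k_i}}$ with all $t_i\ge0$. Its \emph{duration} is $\sum_it_i$. We shall vary the $t_i$ so that the product is unchanged in degrees below $j$, while its degree $j$ part moves in any prescribed direction of $\fL_j$. The construction raises $j$ by a fixed integer $L\ge1$ at a time. In this section constants depend only on $m$ and $L$. Let $r\le2m^L$ be the number of monomials of degree at most $L$, including $1$.

\begin{lemma}\label{lem:spacers}
There is a constant $C_0$ with the following property. For every pulse sequence $h$ of duration at most $1$, there are pulse sequences $s_1,\dots,s_r$ of duration at most $1$ and real numbers $\beta_{w,i}$ with $|\beta_{w,i}|\le C_0$ such that the products $g_i=s_1hs_2h\cdots hs_i$ satisfy
\[
\sum_{i=1}^r\beta_{w,i}\,g_i=w+(\text{terms of degree}>L)
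\]
for each monomial $w$ of degree at most $L$.
\end{lemma}

\begin{proof}
Work modulo terms of degree greater than $L$. Pulse sequences of duration at most $1$ span this $r$-dimensional algebra. Indeed, a linear functional that vanishes on $e^{t_1x_{k_1}}\cdots e^{t_lx_{k_l}}$ for all small positive $t_i$ vanishes on the coefficient of $t_1\cdots t_l$, which is $x_{k_1}\cdots x_{k_l}$.

Let $h$ be any element with constant term $1$. Multiplication by $g_{i-1}h$ is invertible, so we can choose $s_i$ with $g_i$ outside the span of $g_1,\dots,g_{i-1}$. The $g_i$ then form a basis. The same $s_i$ work on a neighbourhood of $h$, with bounded coefficients. Finitely many such neighbourhoods cover the compact set of elements with constant term $1$ and $\|h\|_1\le e$. \qed
\end{proof}

In the next lemma coefficients are complex, so that Cauchy's estimates are available.

\begin{lemma}\label{lem:brackets}
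For every positive integer $j\equiv1\pmod L$ there are a radius $\alpha_j\le1$ with
\begin{equation}\label{eq:alpha}
\alpha_j\ge C^{-j}(8m^L)^{-j^2/(2L)}
\end{equation}
and a product $F(z)=\prod_ie^{t_i(z)x_{k_i}}$, with the $t_i$ holomorphic on $\{z\in\cA_j:\|z\|_2<\alpha_j\}$, such that:
\begin{enumerate}
\item[(a)] for real $z$, $F(z)$ is a pulse sequence of duration at most $1$;
\item[(b)] the Lie series $H(z)=\log(F(z)F(0)^{-1})$ equals $\br z$ plus terms of degree greater than $j$;
\item[(c)] $\|H(z)\|_1\le3\|z\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $0<\theta\le1/10$ with $\theta rC_0e^{4r}\le1/16$. We use induction on $j$, with two additional properties:
\begin{enumerate}
\item[(d)] $\sum_i|t_i(z)|\le\theta$;
\item[(e)] the differential of $H$ at $0$ is $\br\circ\lambda$, where $\lambda$ is linear with real coefficients, $\lambda z-z$ has order greater than $j$, and $\|\lambda z-z\|_2\le\frac14\|z\|_2$.
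\end{enumerate}
For $j=1$ and $z=\sum_kz_kx_k$, take $F(z)=\prod_{k=1}^me^{(\theta/(2m)+z_k)x_k}$. By \eqref{eq:br}, property (e) holds with $\lambda x_k=p_kx_k$, where $p_k$ is the product of the first $k-1$ factors of $F(0)$. The other properties hold if $\alpha_1$ is a small constant. We now pass from $j$ to $j+L$.

\emph{Step 1: shrinking.} Put $R=2r$, $u=\theta/R$ and $\tilde\alpha=R^{-j}\alpha_j$. For $\|z\|_2<\tilde\alpha$ let $\tilde F(z)=\delta_{1/R}F(R^jz)$. This family satisfies (d) with $u$ in place of $\theta$. The corresponding series $\tilde H(z)=\delta_{1/R}H(R^jz)$ satisfies (b) and (c). It satisfies (e) with $\tilde\lambda=R^j\delta_{1/R}\lambda$, and $\|\tilde\lambda z-z\|_2\le\|z\|_2/(4R)$.

Apply Lemma~\ref{lem:spacers} to $h=\delta_{1/u}\tilde F(0)$. Put $\tilde s_i=\delta_us_i$, $\tilde g_i=\delta_ug_i$ and $\tilde\beta_{w,i}=u^{-\deg w}\beta_{w,i}$. Since $\|g_i\|_2\le e^{4r}$, we have
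\begin{equation}\label{eq:ew}
\sum_i\tilde\beta_{w,i}\,\tilde g_i=w+e_w,\qquad
\|e_w\|_2\le u^{L+1-\deg w}rC_0e^{4r}\le\tfrac1{16},
\end{equation}
where $e_w$ has order greater than $L$.

\emph{Step 2: concatenation.} Each $y\in\mathcal Y:=\cA_j\oplus\dots\oplus\cA_{j+L}$ has a unique expression $y=\sum_{\deg w\le L}w\,y_w$ with $y_w\in\cA_j$, and $\|y\|_2=\sum_w\|w\|_2\|y_w\|_2$. Put $z_i=\sum_w\tilde\beta_{w,i}\,y_w$ and
\[
G(y)=\tilde s_1\tilde F(z_1)\cdots\tilde s_r\tilde F(z_r)
=\Bigl(\prod_{i=1}^r\exp\bigl(\tilde g_i\tilde H(z_i)\tilde g_i^{-1}\bigr)\Bigr)G(0).
\]
This is defined for $\|y\|_2<\tilde\alpha/C$. It is a pulse sequence for real $y$, and it satisfies (d) because $2ru=\theta$. After enlarging $C$, the Lie series $\Psi(y)=\log(G(y)G(0)^{-1})$ is holomorphic on this ball, has order at least $j$, and satisfies $\|\Psi(y)\|_1\le C\|y\|_2$.

By \eqref{eq:br} and \eqref{eq:ew}, the differential of $\Psi$ at $0$ is $\br\circ\mu$, where
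\[
\mu y=\sum_i\tilde g_i\,\tilde\lambda z_i=\sum_w(w+e_w)\,\tilde\lambda y_w .
\]
Consequently
\begin{equation}\label{eq:mu}
\|\mu y-y\|_2\le\Bigl(\frac1{4R}+\frac1{16}\cdot\frac54\Bigr)\|y\|_2\le\tfrac14\|y\|_2 .
\end{equation}
Let $P$ discard all terms of degree greater than $j+L$. The formula for $\mu$ also shows that $P\mu z=z$ for $z\in\cA_{j+L}$.

\emph{Step 3: removing the nonlinear terms.} Put $\cN(y)=\Psi(y)-\br\mu y$. This Lie series vanishes to second order at $y=0$. By Cauchy's estimates, on the ball of half the radius its differential at $y$ has norm at most $C\|y\|_2/\tilde\alpha$, as a map from $\|\cdot\|_2$ to $\|\cdot\|_1$. Hence there is a constant $c>0$ such that $\cN$ has Lipschitz constant at most $2^{-j-L-2}$ on the closed ball of radius $\varrho=c\,2^{-j}\tilde\alpha$.

Let $\Pi$ apply $P$ and then divide each part of degree $i$ by $i$. Then $\|\Pi Z\|_2\le2^{j+L}\|Z\|_1$, and $\br\Pi Z=PZ$ for every Lie series $Z$. For $z\in\cA_{j+L}$ with $\|z\|_2<\varrho/2$, the map
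\[
y\longmapsto z-P(\mu y-y)-\Pi\cN(y)
\]
is a contraction of ratio $1/2$ on the closed ball of radius $\varrho$ in $\mathcal Y$. Its fixed point $y(z)$ is holomorphic in $z$ and real for real $z$. It satisfies $\|y(z)\|_2\le2\|z\|_2$ and
\begin{equation}\label{eq:fixed}
P\mu\,y(z)+\Pi\cN(y(z))=z.
\end{equation}

We take $z\mapsto G(y(z))$ as the family of degree $j+L$, with $\alpha_{j+L}=\varrho/2$. Properties (a) and (d) are inherited from $G$. Applying $\br$ to \eqref{eq:fixed} gives $P\Psi(y(z))=\br z$, which is (b). By \eqref{eq:br} and \eqref{eq:mu},
\[
\|\Psi(y(z))\|_1\le(\tfrac54+\tfrac14)\|y(z)\|_2\le3\|z\|_2,
\]
which is (c). The map $P\mu$ is injective on $\mathcal Y$ and fixes $\cA_{j+L}$ pointwise. Differentiating \eqref{eq:fixed} therefore shows that the differential of $y(z)$ at $0$ is the inclusion. So (e) holds with $\lambda$ the restriction of $\mu$ to $\cA_{j+L}$.

Finally, $\alpha_{j+L}=\frac c2(4r)^{-j}\alpha_j$ and $4r\le8m^L$. Since $1+(1+L)+\dots+(j-L)\le j^2/(2L)$, this recursion gives \eqref{eq:alpha}. \qed
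\end{proof}

\section{Attaining the Lower Bound}\label{sec:upper}

In this section we assume (A1)--(A3). The control will alternate short blocks from Lemma~\ref{lem:brackets} with random pulses. Each block can move the gate slightly in about $e^{\sigma_N}$ directions, and the random pulses spread these directions over $\su(N)$.

\subsection{Setup for the Synthesis}

Choose linearly independent $v^1,\dots,v^m\in\V$. Put $Y_k=C^{-1}\sum_lv^k_lX_l$, with a constant $C\ge1$ such that $\|Y_k\|_\op\le1$. The change of variables is fixed and invertible, and $C^q=N^{o(1)}$, so (A2) and (A3) hold for the $Y_k$. Let $\cP(\tau)$ be the set of values at $Y=(Y_1,\dots,Y_m)$ of pulse sequences of duration at most $\tau$. It is a $\sigma$-compact subset of $\cR(\tau)$, and $\cP(\tau)\cP(\tau')\subset\cP(\tau+\tau')$.

\begin{lemma}\label{lem:mix}
There are $t_0=e^{o(\sigma_N)}$ and a random $g\in\cP(t_0)$ such that, for all unit vectors $A,A',B\in\su(N)$,
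\[
\Bigl|\E\langle A,\Ad_gB\rangle\langle A',\Ad_gB\rangle-\frac{\langle A,A'\rangle}D\Bigr|\le N^{-10},
\qquad\E\langle A,\Ad_gB\rangle^4\le\frac C{D^2}.
\]
\end{lemma}

\begin{proof}
Let $M_k=\int_0^1\rho(e^{tY_k})\,dt$. Since $\|d\rho(Y_k)\|\le8$, the spectral theorem gives
\[
\|M_k\xi\|^2\le\|\xi\|^2-c\|d\rho(Y_k)\xi\|^2,\qquad\|M_k\xi-\xi\|\le\|d\rho(Y_k)\xi\|.
\]
For a unit vector $\xi_0\in\mathcal H_0$, put $\xi_k=M_k\xi_{k-1}$ and $a_k=\|d\rho(Y_k)\xi_{k-1}\|$. Then $\|\xi_m\|^2\le1-c\sum_ka_k^2$ and $\|d\rho(Y_k)\xi_0\|\le8\sum_la_l$. So $M_m\cdots M_1$ has norm at most $1-c\gamma$ on $\mathcal H_0$.

Let $g$ be a product of $\lceil C\gamma^{-1}\ln N\rceil$ independent copies of $e^{t_mY_m}\cdots e^{t_1Y_1}$, with the $t_k$ independent and uniform on $[0,1]$. Then $\E\rho(g)$ is within $N^{-10}$ of the Haar average of $\rho$. Both moments in the statement are matrix coefficients of $\E\rho(g)$ between unit vectors, so it remains to evaluate them for Haar measure.

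The second moment is $\langle A,A'\rangle/D$ by Schur orthogonality. By the Weingarten formula \cite{CS}, the Haar average of $(\tr A^*gBg^{-1})^4$ is a sum of $(4!)^2$ terms. Each is $O(N^{-4})$ times a product of traces of powers of $A$ and a product of traces of powers of $B$, both of total degree four. Since $\tr A=0$ and $|\tr A^l|\le N^{l/2}$ for $l\ge2$, and likewise for $B$, the sum is $O(1)$. Division by $N^4$ gives the claim. \qed
\end{proof}

Fix $\varepsilon\in(0,1/2)$ and put $\alpha=N^{-1+\varepsilon/2}$.

\begin{lemma}\label{lem:block}
There are subspaces $\cE,\cE_1,\cE_2,\dots$ of $\su(N)$ with
\[
d:=\dim\cE=e^{(1-\varepsilon+o(1))\sigma_N},\qquad\dim\cE_i\le m^i,
\]
and a continuous map $\Phi:\{B\in\cE:|B|\le\alpha\}\to\cP(1)$ such that
\[
\Phi(B)=\exp\Bigl(B+\sum_{i\ge1}J_i(B)\Bigr)\Phi(0),\qquad J_i(B)\in\cE_i,\quad|J_i(B)|\le m^{-i}\frac{|B|^2}\alpha .
\]
\end{lemma}

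\begin{proof}
Fix an integer $L\ge3/\varepsilon$. Let $j$ be the largest integer congruent to $1$ modulo $L$ with $j\le(1-\varepsilon)\sqrt{2\ln N/\ln m}$. Then $2j\le q$. Take $F$ and $H$ from Lemma~\ref{lem:brackets}. As $8^{1/L}\le m^\varepsilon$, the bound \eqref{eq:alpha} gives $\alpha_j\ge N^{-1+\varepsilon-o(1)}$. Let $H_1$ be the differential of $H$ at $0$. By (c) and the Schwarz lemma,
\begin{equation}\label{eq:quad}
\|H_1z\|_1\le3\|z\|_2,\qquad\|H(z)-H_1z\|_1\le6\|z\|_2^2/\alpha_j.
\end{equation}

Let $\vartheta=N^{-o(1)}\le1$ be the factor in (A3) for the $Y_k$, and put $s=\vartheta^{1/j}/(6m)$. For real $z\in\fL_j$ define $\Lambda z=(H_1z)(sY)\in\su(N)$. The degree $j$ part of $H_1z$ is $\br z=jz$. We apply (A3) to the terms of degree at most $2j$ and bound the others by \eqref{eq:quad}. This gives
\[
|\Lambda z|\ge\vartheta s^j\|z\|_1-3s^{2j+1}2^j\|z\|_1\ge\tfrac12\vartheta s^j\|z\|_1 .
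\]
Thus $\|z\|_2\le\Gamma|\Lambda z|$ with $1\le\Gamma=N^{o(1)}$. In particular $\Lambda$ is injective, and $\cE=\Lambda\fL_j$ has the stated dimension by Witt's formula.

For large $N$ we have $\alpha\le\alpha_j/(6\Gamma^2)$. For $B=\Lambda z$ with $|B|\le\alpha$ we may therefore put $\Phi(B)=F(z)(sY)$. Let $\cE_i=\fL_i(Y)$, and let $J_i(B)$ be the value at $sY$ of the degree $i$ part of $H(z)-H_1z$. The bound on $J_i$ follows from \eqref{eq:quad} and $s\le1/m$. \qed
\end{proof}

A \emph{round} of length $M$ uses independent copies $g_1,\dots,g_M$ of the random gate of Lemma~\ref{lem:mix}. Put
\[
h_b=g_1\Phi(0)g_2\cdots\Phi(0)g_b,\qquad Q=h_M\Phi(0).
\]
We call $Q$ the reference gate of the round. For any $B_b\in\cE$ with $|B_b|\le\alpha$,
\begin{equation}\label{eq:round}
g_1\Phi(B_1)\cdots g_M\Phi(B_M)=WQ,\qquad W=e^{Z_1}\cdots e^{Z_M},
\end{equation}
where $Z_b=\Ad_{h_b}(B_b+\sum_iJ_i(B_b))$. Note that $|Z_b|\le2|B_b|$ and $WQ\in\cP(M(t_0+1))$.

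\subsection{Convergence of the Synthesis}

\begin{lemma}\label{lem:contract}
Let $M=\lceil2000D/d\rceil$. For each $A\in\su(N)$ with $|A|\le\pi$, the $B_b$ can be chosen as functions of $g_1,\dots,g_b$ so that $\E|W-e^A|^2\le|A|^2/10$.
\end{lemma}

\begin{proof}
Let $P$ and $P_i$ be the orthogonal projections onto $\cE$ and $\cE_i$, and put $\kappa=D/(dM)\le1/2000$. At step $b$ let $\xi=\Ad_{h_b}^{-1}A$. Take $B_b=\kappa P\xi$ if $\kappa|P\xi|\le\alpha$, and $B_b=0$ otherwise.

Let $\E_b$ denote expectation conditional on $g_1,\dots,g_{b-1}$. For a unit vector $A'\in\su(N)$ put $\xi'=\Ad_{h_b}^{-1}A'$. Applying Lemma~\ref{lem:mix} to orthonormal bases of the subspaces gives
\begin{gather*}
\kappa\,\E_b\langle P\xi,\xi'\rangle=\frac{\langle A,A'\rangle+O(N^{-8})|A|}M,\qquad
\E_b|P\xi|^4\le\frac{Cd^2|A|^4}{D^2},\\
\E_b|P\xi'|^2\le\frac{2d}D,\qquad\E_b|P_i\xi'|^2\le\frac{2m^i}D .
\end{gather*}
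In both cases of the definition of $B_b$,
\[
|\langle Z_b,A'\rangle-\kappa\langle P\xi,\xi'\rangle|
\le\frac{\kappa^2|P\xi|^2}\alpha\Bigl(|P\xi'|+\sum_im^{-i}|P_i\xi'|\Bigr).
\]
By the Cauchy-Schwarz inequality, the conditional mean of the right side is at most $C|A|^2\sqrt d/(\alpha NM)$. Since $\sqrt d/(\alpha N)\to0$, we obtain
\begin{equation}\label{eq:moments}
\Bigl|\E_bZ_b-\frac AM\Bigr|\le\frac{|A|}{10M},\qquad\E_b|Z_b|^2\le\frac{8\kappa|A|^2}M .
\end{equation}

Put $V_b=e^{-bA/M}e^{Z_1}\cdots e^{Z_b}$, $R=e^{Z_b}e^{-A/M}$ and $\zeta=|Z_b|+|A|/M$. The gate $V_b$ is conjugate to $V_{b-1}R$, so
\[
|V_b-I|^2=|V_{b-1}-I|^2+|R-I|^2-2\langle R-I,V_{b-1}^*-I\rangle .
\]
We have $|R-I|\le\zeta$ and $\|V_{b-1}^*-I\|_\op\le2$. By Taylor's formula, $R-I-(Z_b-A/M)$ has trace norm at most $N\zeta^2/2$. Also $\E\zeta^2\le18\kappa|A|^2/M$, by \eqref{eq:moments} and $1/M\le\kappa$. Hence $\Delta_b=\E|V_b-I|^2$ satisfies
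\[
\Delta_b\le\Delta_{b-1}+\frac{2|A|}{10M}\sqrt{\Delta_{b-1}}+3\E\zeta^2
\le\Bigl(1+\frac1M\Bigr)\Delta_{b-1}+\Bigl(\frac1{100}+54\kappa\Bigr)\frac{|A|^2}M .
\]
As $\Delta_0=0$, we get $\Delta_M\le2(\frac1{100}+54\kappa)|A|^2\le|A|^2/10$. \qed
\end{proof}

A very small error can be removed exactly. The linear part of the next argument is the randomized projection method of \cite{SV}.

\begin{lemma}\label{lem:exact}
Let $M=\lceil20(D/d)\ln N\rceil$. With probability $1-o(1)$, every $e^A$ with $A\in\su(N)$ and $|A|\le\frac12N^{-8}$ equals the gate $W$ in \eqref{eq:round} for some choice of the $B_b$.
\end{lemma}

\begin{proof}
Let $\Pi_b$ be the orthogonal projection of $\su(N)$ onto $\Ad_{h_b}\cE$, and let $K_b=(1-\Pi_b)\cdots(1-\Pi_1)$. Lemma~\ref{lem:mix} gives $\E_b\Pi_b\ge d/(2D)$. Therefore
\[
\E\tr K_M^*K_M\le D\bigl(1-d/(2D)\bigr)^M\le N^{-8},
\]
and $\|K_M\|\le1/4$ with probability $1-o(1)$. Assume this event.

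For $A'\in\su(N)$ with $|A'|\le N^{-8}$, take $B_b=\Ad_{h_b}^{-1}\Pi_bK_{b-1}A'$. Then $|B_b|\le|A'|$ and $\sum_b\Ad_{h_b}B_b=A'-K_MA'$. Since $M\le N^3$, the terms $J_i(B_b)$ have total norm at most $N^{-12}$, and $\sum_b\|Z_b\|_\op\le2N^{-9/2}$. It follows that $\log W\in\su(N)$ and that $f(A')=\log W-A'$ satisfies
\[
|f(A')|\le\tfrac14N^{-8}+O(N^{-9})\le\tfrac12N^{-8}.
\]
The continuous map $A'\mapsto A-f(A')$ sends the ball $|A'|\le N^{-8}$ into itself. By Brouwer's theorem it has a fixed point, at which $W=e^A$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), the system \eqref{eq:system} is controllable for large $N$, and
\[
T_{\max}=N^2\exp\Bigl(-(1+o(1))\sqrt{2\ln m\,\ln N}\Bigr).
\]
The same formula holds for $T(U)$, uniformly outside a set of Haar measure at most $e^{-cN^2}$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. We prove the upper bound first modulo the centre of $SU(N)$, and then exactly.

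\emph{Step 1.} Let $\phi(U)=\min_{|\omega|=1}|U-\omega I|$. Every $U\in SU(N)$ has the form $\omega e^A$ with $\omega$ central, $A\in\su(N)$ and $|A|\le\frac\pi2\phi(U)\le\pi$. To see this, divide $U$ by a minimizing scalar and take the traceless part of the principal logarithm.

Fix $U_0\in SU(N)$ and run independent rounds. In round $i$, write $U_{i-1}=\omega e^A$ as above, with a measurable choice of $A$. Let Lemma~\ref{lem:contract} produce the gate $W_iQ_i$, and put $U_i=Q_i^{-1}W_i^{-1}U_{i-1}Q_i$. Then
\[
(W_1Q_1)\cdots(W_iQ_i)\,U_i=U_0Q_1\cdots Q_i .
\]
Since $\phi(U_i)\le|W_i-e^A|$, we have $\E\phi(U_i)^2\le\frac14\E\phi(U_{i-1})^2$. After a fixed number $k=O(\ln N)$ of rounds, $\phi(U_k)\le N^{-9}$ with probability $1-o(1)$. By Lemma~\ref{lem:exact}, with probability $1-o(1)$ one more round has $W$ equal to $U_k$ modulo the centre.

Thus, with probability at least $3/4$, the gate $U_0Q_1\cdots Q_{k+1}$ lies in $\cP(\tau)$ modulo the centre, where
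\[
\tau=C(t_0+1)(D/d)\ln N=N^2e^{-(1-\varepsilon+o(1))\sigma_N}.
\]
The reference gates do not depend on $U_0$. Averaging over a Haar distributed $U_0$ therefore shows that the image of $\cP(\tau)$ in $PSU(N)$ has measure at least $3/4$. A set of measure greater than $1/2$ meets every translate of its inverse. Hence $\cP(2\tau)$ maps onto $PSU(N)$.

\emph{Step 2.} By Step 1, the $N$ sets
\[
\Sigma_\omega=\{g\in\cP(2\tau):\omega g^{-1}\in\cP(2\tau)\},\qquad\omega^N=1,
\]
cover $\cP(2\tau)$. Fix $\omega$ such that the image of $\Sigma_\omega$ in $PSU(N)$ has measure at least $1/N$. Let $f$ be the uniform probability density on this image, so that $\|f\|_{L^2}^2\le N$.

We use Gowers' argument for quasirandom groups \cite{Gowers}. A nontrivial irreducible representation of $PSU(N)$ has every root among its weights, so its dimension is at least $N^2-N$. By Plancherel's formula, every nontrivial Fourier coefficient of $f$ has operator norm at most $(N-1)^{-1/2}$. Fourier inversion then gives, at every point,
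\[
|f^{*5}-1|\le N(N-1)^{-3/2}<1 .
\]
So $\Sigma_\omega^5$ maps onto $PSU(N)$. For $g\in\Sigma_\omega^5$, both $g$ and $\omega^5g^{-1}$ lie in $\cP(10\tau)$.

Every element of a compact connected semisimple Lie group is a commutator \cite{Goto}. Given $U\in SU(N)$, write $\omega^{-10}U=ghg^{-1}h^{-1}$. Multiplying $g$ and $h$ by central elements, we may assume that they lie in $\Sigma_\omega^5$. Then
\[
U=gh(\omega^5g^{-1})(\omega^5h^{-1})\in\cP(40\tau).
\]
Hence $T_{\max}\le40\tau$. Since $\varepsilon$ was arbitrary, the theorem follows. \qed
\end{proof}

Theorem~\ref{thm:lower} allows an error of $1/2$. The formula of Theorem~\ref{thm:main} therefore also gives the largest value of the minimum time function of \cite{SJ}, under the same assumptions, for any target set that contains $I$ and lies within $|\cdot|$-distance $1/2$ of it.

\section{Examples}\label{sec:examples}

\subsection{Random Hamiltonians}

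Let $H_1,\dots,H_m$ be independent matrices from the Gaussian unitary ensemble, with entries of variance $1/N$. Let $X_k$ be the traceless part of $iH_k$.

\begin{theorem}\label{thm:gue}
For these Hamiltonians, fixed $m\ge2$ and any fixed compact $\V$ that spans $\mathbb R^m$,
\[
\frac{\ln(N^2/T_{\max})}{\sqrt{2\ln m\,\ln N}}\longrightarrow1\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
With probability $1-o(1)$ we have $\|X_k\|_\op\le3$ and $|\tr H_k|\le N$ \cite{AGZ}. We show that, with probability $1-o(1)$, also $\gamma\ge c$ and (A3) holds with the factor $C^{-q}$. The result then follows from Theorem~\ref{thm:main}.

\emph{The gap.} We use the following theorem \cite{HH,BC}. For independent Haar unitaries $U_1,\dots,U_m$, the operator $\frac1{2m}\sum_k(\rho(U_k)+\rho(U_k)^*)$ has norm at most $\sqrt{2m-1}/m+o(1)$ on $\mathcal H_0$, with probability $1-o(1)$. This bound is below $0.9$. So for every unit $\xi\in\mathcal H_0$ there is a $k$ with $\|\rho(U_k)\xi-\xi\|\ge0.4$.

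By the Riemann-Lebesgue lemma, the image of the semicircle law under $x\mapsto e^{itx}$ tends to the uniform law on the circle as $t\to\infty$. Fix a large $t$. Define $U_k$ by keeping the eigenvectors of $e^{itH_k}$ and replacing its ordered eigenangles in $[0,2\pi)$ by those of an independent Haar unitary. The law of $U_k$ is invariant under conjugation and its spectrum has the Haar distribution, so the $U_k$ are independent Haar unitaries.

The empirical spectral laws of $H_k$ and $U_k$ converge in probability to the semicircle and uniform laws. If $t$ is large enough, it follows that $\|U_k-e^{itH_k}\|_\op\le0.01$ with probability $1-o(1)$. For the index $k$ above we then have
\[
t\|d\rho(X_k)\xi\|\ge\|\rho(e^{itH_k})\xi-\xi\|\ge0.4-0.08 .
\]
Thus $\gamma\ge c$.

\emph{Independence.} Consider a Hilbert space with an orthonormal basis $e_w$ indexed by the monomials. Let $l_ke_w=e_{x_kw}$ and $s_k=l_k+l_k^*$. Define polynomials by $p_1=1$ and
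\[
p_{x_kw}=\begin{cases}x_kp_w-p_{w'}&\text{if }w=x_kw',\\x_kp_w&\text{otherwise.}\end{cases}
\]
They form a basis, with $p_w(s)e_1=e_w$ and $\|p_w\|_1\le2^{\deg w}$. Expanding a complex polynomial $p$ of degree at most $q$ in this basis gives
\[
\|p\|_1\le2^q\sqrt{2m^q}\,\|p(s)e_1\|.
\]

Let $w$ have degree $l\le2q$. By Wick's formula \cite[Chs.~1 and 5]{MS}, the mean of $N^{-1}\tr w(H)$ is $\langle e_1,w(s)e_1\rangle$ plus at most $l^{l/2}$ terms of size at most $N^{-2}$. Its variance is a sum of at most $(2l)^l$ terms of size at most $N^{-2}$. These counts, and the number of monomials $w$, are $N^{o(1)}$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
|p(H)|^2\ge\|p(s)e_1\|^2-N^{-1/2}\|p\|_1^2\ge C^{-q}\|p\|_1^2
\]
for all $p$ of degree at most $q$. The affine substitution relating $H_k$ to $X_k$ changes $\|p\|_1$ by a factor of at most $2^q$. This proves (A3). \qed
\end{proof}

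\subsection{A Spin Chain with One Control}

Let $N=2^n$. Write $\sigma^x_j,\sigma^y_j,\sigma^z_j$ for the Pauli matrices of spin $j$, and $P_j$ for the projection of that spin onto $|1\rangle$. Put
\[
G=\sum_{j=1}^n\frac{j(j+1)}2P_j,\qquad K_j=\tfrac12(\sigma^x_j\sigma^x_{j+1}+\sigma^y_j\sigma^y_{j+1}),
\]
and define the nearest neighbour Hamiltonians
\[
H_1=G+n^{-6}\sum_{j<n}P_j\sigma^x_{j+1},\qquad
H_2=\sigma^x_1+\sigma^z_1\sigma^z_2+\sum_{j<n}K_j .
\]
Operating on the first two spins and transporting along the chain, as we do below, follows an idea of \cite{BMM}.

\begin{theorem}\label{thm:chain}
For the Hamiltonian $H_1+v(t)H_2$ with $|v(t)|\le1$, taken with its trace removed,
\[
T_{\max}=4^n\,2^{-(1+o(1))\sqrt{2n}} .
\]
\end{theorem}

\begin{proof}
Let $X_k$ be the traceless part of $-in^{-3}H_k$. These matrices have bounded norm, and the factor $n^3$ in the time does not affect the formula. By Theorem~\ref{thm:main} with $m=2$, it suffices to check (A2) and (A3).

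\emph{The gap.} Fix a unit $\xi\in\mathcal H_0$. Put $\nu(A)=\|d\rho(iA)\xi\|$ for Hermitian $A$, and $\Delta(g)=\|\rho(g)\xi-\xi\|$ for unitary $g$. The function $\Delta$ is subadditive on products, and
\[
\Delta(e^{iA})\le\nu(A),\qquad\nu(gAg^{-1})\le\nu(A)+8\|A\|_\op\Delta(g).
\]
With $\nu_0=\nu(G)+\nu(H_2)$, this gives $\nu(e^{itG}H_2e^{-itG})\le Cn\nu_0$ for $0\le t\le2\pi$. In this conjugate, the terms $\sigma^z_1\sigma^z_2$, $\sigma^x_1$ and $K_j$ oscillate at the distinct frequencies $0$, $1$ and $j+1$. Taking Fourier coefficients shows that $\nu\le Cn\nu_0$ on each of $\sigma^z_1\sigma^z_2$, $\sigma^x_1$, $\sigma^y_1$ and $K_j$. The rotations they generate are $2\pi$-periodic, so they have $\Delta\le Cn\nu_0$.

Conjugation by $e^{i\pi K_j/2}$ exchanges $\sigma^z_j$ and $\sigma^z_{j+1}$. Hence any rotation generated by $\sigma^z_j\sigma^z_{j+1}$ is a product of $O(n)$ of the rotations above. So is the swap of spins $j$ and $j+1$, which is $\exp(\frac{i\pi}4(2K_j+\sigma^z_j\sigma^z_{j+1}))$ up to a phase. Swaps carry rotations of the first spin to every spin. It follows that any gate $g$ on two neighbouring spins is, up to a phase, a product of $O(n^2)$ of our rotations. Thus $\Delta(g)\le Cn^3\nu_0$.

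For a Haar random gate $g$ on a uniformly chosen neighbouring pair, $\E\rho(g)$ has norm at most $1-c/n$ on $\mathcal H_0$ \cite{BHH}. So $\E\Delta(g)^2\ge c/n$, and $\nu_0\ge cn^{-4}$. Since $\nu(H_1-G)\le8n^{-5}$, we obtain $\gamma\ge n^{-C}$, which gives (A2).

\emph{Independence.} Put $\tilde H=(n^6H_1,H_2)$. In the basis of bit strings, the absolute column sums of both matrices are at most $\Lambda=n^C$. Start from any string whose first $2q+2$ bits are $10\cdots0$, and apply at most $q$ factors from $\tilde H$. In every string that occurs, bit $q+2$ is zero. Define the \emph{front} of such a string as the position of the last $1$ among the first $q+1$ bits, or as $1$ if there is none.

One factor advances the front by at most one site. It can do so in at most one way, with amplitude $1$. When this happens, the first matrix leaves a $1$ behind and the second leaves a $0$. A monomial $w$ of degree $l$ therefore produces exactly one string $z_w$ with front $l+1$, with amplitude $1$, and $z_w$ determines $w$. To end with front $l'+1\le l+1$, at least $l'$ factors must advance. The total absolute amplitude of these outcomes is at most $\binom l{l'}\Lambda^{l-l'}\le(q\Lambda)^{l-l'}$.

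Let $p=\sum_{l\le q}p_l$ with $p_l\in\cA_l$, and apply $p(\tilde H)$ to the initial string. Let $b_l$ be the sum of the absolute amplitudes of the strings $z_w$ with $\deg w=l$. Then
\[
b_l\ge\|p_l\|_1-\sum_{i>l}(q\Lambda)^{i-l}\|p_i\|_1 .
\]
Multiplying by $(3q\Lambda)^l$ and summing gives $\sum_l(3q\Lambda)^lb_l\ge\frac12\|p\|_1$. So the image of the initial string has Euclidean norm at least $n^{-Cq}\|p\|_1$. The initial strings form a fraction $2^{-2q-2}$ of the basis, whence $|p(\tilde H)|\ge n^{-Cq}\|p\|_1$. Passing from $\tilde H$ to $(X_1,X_2)$ costs another factor $n^{Cq}$. Since $q=O(\sqrt n)$, these factors are $N^{o(1)}$, and (A3) holds. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed number of bounded Hamiltonians and a fixed compact control set, we have shown that \eqref{eq:law} is a lower bound on the time needed for most gates, and that it is attained under (A1)--(A3). For such systems this gives the size of the value function in dimensions far beyond the reach of a grid. To the accuracy of \eqref{eq:law}, the answer depends on the control set only through the dimension of its span.

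The saving over $N^2$ is paid for in bandwidth. By a dimension count, a piecewise constant control needs at least $D/(m+1)$ pieces to reach a generic gate exactly. A control that does so in the time \eqref{eq:law} must therefore switch at least $e^{(1-o(1))\sigma_N}$ times per unit time on average. Our results are thus consistent with the bound of \cite{LMo} for limited bandwidth.

The estimates are asymptotic, and we have not quantified the term $o(1)$ in the upper bound. We do not know whether $T_{\max}$ equals $N^2e^{-\sigma_N}$ up to powers of $\ln N$ for random Hamiltonians. It would also be useful to find the exponent for spin systems whose Hamiltonians satisfy relations of low degree, such as an Ising drift with a global transverse field, where (A3) fails.

\end{document}
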